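\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Continuity of the tree-edit distance between single linkage dendrograms via minimum spanning trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dendrograms make it possible to compare point clouds of different sizes, provided that close clouds give close trees. Cavinato et al.\ stated such a guarantee for single linkage: for clouds of $n$ and $m$ points, the edit distance between the dendrograms is at most $4(n+m)$ times the Hausdorff, or Gromov-Hausdorff, distance between the clouds. Their argument rests on a general stability theorem for merge trees. In this work, we give a short proof from the definitions. We match the two clouds greedily, prune the unmatched leaves, and compare the remaining trees height by height along one minimum spanning tree. The proof also lowers the constant from $4$ to $3$.
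\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many applications a statistical unit is a whole point cloud, whose size varies from one unit to the next. A hierarchical clustering dendrogram summarizes such a cloud by recording the scales at which its points merge. Cavinato et al.\ \cite{cavinato} used this idea in oncology, where the points are the lesions of a patient, and compared patients through the edit distance $d_E$ of Pegoraro \cite{pegoraro} and a pruned variant of it. Their main theoretical result is that, for single linkage, the representation is continuous with respect to $d_E$.

Continuity of single linkage has been studied from several sides. Carlsson and M\'emoli \cite{carlsson} showed that its merging heights are stable in the Gromov-Hausdorff sense. That result controls the largest change in a height, whereas $d_E$ adds up changes over all edges and must also pay for changes of shape. Bounds for $d_E$ were obtained, for general merge trees, by Pegoraro and Secchi \cite{secchi} and by Pegoraro \cite{pegoraro}. Wetzels and Garth \cite{wetzels} reached a similar bound, for a closely related distance, by perturbing one vertex at a time. More recently, Mazumder et al.\ \cite{mazumder} used minimum spanning trees to count the merging heights affected by a sparse perturbation.

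In this work, we prove the result of Cavinato et al.\ without any stability theorem for merge trees. The key observation is that adding one edge to a graph removes at most two connected components and creates at most one. Hence at most three clusters change, however the two dendrograms differ in shape. A minimum spanning tree then shows that, on $k$ points, only $k-1$ edges need to be considered.

\section{Results}
\label{sec:results}

\subsection{Continuity of the dendrogram representation}

A point cloud is a nonempty finite metric space $C$, and $T_C$ is its single linkage dendrogram. All definitions are recalled in the Methods.

\begin{thm}\label{thm:main}
Let $C$ and $C'$ be point clouds with $n$ and $m$ points in a metric space $(X,d)$. Then
\[
d_E(T_C,T_{C'})\le 2\bigl(n+m+\min\{n,m\}-1\bigr)\,d_H(C,C')\le 3(n+m)\,d_H(C,C').
\]
\end{thm}

\begin{cor}\label{cor:gh}
For any two point clouds $C$ and $C'$ with $n$ and $m$ points, the same inequalities hold with $d_{GH}$ in place of $d_H$.
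\end{cor}

These statements contain Corollaries 1 and 2 of \cite{cavinato}, which have $4(n+m)$ in place of $3(n+m)$. Ties among distances are allowed. The complete proof occupies Appendices \ref{app:estimates} and \ref{app:continuity}.

\subsection{Comparison with existing proofs}

Cavinato et al.\ realize the two dendrograms as merge trees of two functions on an auxiliary simplicial complex, and then apply Theorem 1 of \cite{secchi}. The difficulty lies in that theorem, whose proof has to turn a pair of interleaving maps into an edit path in which every single edit is cheap. The route of Wetzels and Garth \cite{wetzels} instead classifies the ways in which a tree can change when two function values cross, and then shortens the resulting sequence of edits. We bound only the total cost, as an integral over heights, and so need neither interleavings nor a classification of changes of shape.

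The constant also deserves a comment. In the November 2026 version of \cite{secchi}, the bound is expressed through numbers of edges, and a binary dendrogram has about twice as many edges as leaves. Direct substitution therefore gives about $8(n+m)$. Theorem \ref{thm:main} confirms that the smaller constant stated in \cite{cavinato} is valid.

Several of our ingredients are known. Edit paths that delete, ghost, shrink, split and insert, in this order, are those of \cite{pegoraro}. The sum in \eqref{eq:rf} is the weighted distance of Robinson and Foulds \cite{robinson}. The link between single linkage and minimum spanning trees is due to Gower and Ross \cite{gower}, and the chain argument giving \eqref{eq:close} is that of Carlsson and M\'emoli \cite{carlsson}. Our contribution is the estimate in Proposition \ref{prop:tree} and its combination with a maximal matching.

\section{Discussion}
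\label{sec:discussion}

The growth of the bound with the number of points cannot be avoided. Let $C'$ consist of $m\ge2$ points at mutual distance $2$, and let $C$ be a single point at distance $1$ from all of them. Then $d_H(C,C')=1$, the tree $T_C$ has no edges, and $T_{C'}$ has total weight $2m$. An edit changes the total weight by at most its cost, so $d_E(T_C,T_{C'})\ge2m$, against the upper bound $2m+2$ of Theorem \ref{thm:main}. The best constant in front of $n+m$ thus lies between $2$ and $3$. We do not determine it.

The proof uses the fact that all leaves lie at height zero, so it does not replace the theorems of \cite{pegoraro,secchi} on general merge trees. Like the original statement, Theorem \ref{thm:main} concerns single linkage. The metric property of the pruned distance, also shown in \cite{cavinato}, is independent of the continuity result and is not revisited here.

\section{Methods}
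\label{sec:methods}

We first describe dendrograms through their partitions (M1), then recall the distances involved (M2), and finally outline the edit path (M3).

\subsection{M1: Dendrogram representation}

An \emph{ultrametric} on a finite set $Z$ is a metric $u$ with $u(x,y)\le\max\{u(x,z),u(z,y)\}$ for all $x,y,z$. For $t\ge0$, the relation $u(x,y)\le t$ is then an equivalence. We write $\Pi_t(u)$ for the set of its classes, which we call \emph{blocks}.

\begin{defi}
The dendrogram $T(u)$ is the rooted tree whose vertices are the sets that occur as a block of some $\Pi_t(u)$, ordered by inclusion. The height of a vertex is its diameter. The weight of an edge is the difference between the heights of its endpoints.
\end{defi}

The root is $Z$, the leaves are the singletons, and the leaves $x$ and $y$ meet at height $u(x,y)$. A vertex $B\ne Z$ is a block from its own height up to, but excluding, the height of its father. Hence, for every $B\subsetneq Z$, the number
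\begin{equation}\label{eq:weight}
w_u(B)=\int_0^\infty \mathbf 1\{B\in\Pi_t(u)\}\,dt
\end{equation}
is the weight of the edge above $B$ if $B$ is a vertex, and is zero otherwise.

\begin{defi}
For a point cloud $(C,d)$, let
\[
u_C(x,x')=\min_{x=x_0,x_1,\ldots,x_r=x'}\ \max_{1\le i\le r} d(x_{i-1},x_i),
\]
where the minimum is over finite chains of points of $C$. The single linkage dendrogram of $C$ is $T_C=T(u_C)$.
\end{defi}

The function $u_C$ is an ultrametric, because chains can be concatenated, and $u_C\le d$. The blocks of $\Pi_t(u_C)$ are the connected components of the graph joining points at distance at most $t$. These are the clusters of the usual agglomerative algorithm at height $t$. As usual, edges of weight zero created by ties are contracted.

\subsection{M2: Distances between trees and between clouds}

Following \cite{pegoraro}, a finite rooted tree with positive edge weights, considered up to isomorphism, can be edited in three ways.
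\begin{itemize}
\item \emph{Shrinking} replaces the weight $w$ of an edge by any $w'>0$, at cost $|w-w'|$.
\item \emph{Deletion} removes an edge together with its lower vertex, whose children pass to its father. The cost is the weight of the edge. The inverse edit, \emph{insertion}, has the same cost.
\item \emph{Ghosting} removes a non-root vertex with exactly one child and joins its two edges, adding their weights. This edit and its inverse, \emph{splitting}, are free.
\end{itemize}
The distance $d_E(T,T')$ is the infimum of the total cost of finite sequences of edits from $T$ to $T'$. Sequences can be reversed and concatenated, so $d_E$ is symmetric and satisfies the triangle inequality. We need no other property of it.

For clouds in a common metric space, the Hausdorff distance $d_H(C,C')$ is the least $\varepsilon$ such that each point of either cloud is within $\varepsilon$ of a point of the other. The Gromov-Hausdorff distance $d_{GH}(C,C')$ is the infimum of $d_H$ over all isometric embeddings of the two clouds into a common metric space.

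\subsection{M3: The edit path}

We pair nearby points of $C$ and $C'$ until no further pair can be added. The path then has three stages: it removes the unpaired leaves of $T_C$, it transforms one tree on the paired points into the other, and it adds the unpaired leaves of $T_{C'}$. Proposition \ref{prop:prune} bounds the cost of the first and last stages, and Proposition \ref{prop:tree} that of the middle one.

\bigskip
\noindent\textbf{APPENDIX}
\appendix

\section{Two estimates for the edit distance}
\label{app:estimates}

\begin{prop}\label{prop:prune}
Let $u$ be an ultrametric on a finite set $Z$, and let $A\subseteq Z$ be nonempty. If every point of $Z$ is within $u$-distance $\delta$ of a point of $A$, then
\[
d_E\bigl(T(u),T(u|_A)\bigr)\le(|Z|-|A|+1)\,\delta .
\]
\end{prop}

\begin{proof}
Delete, from the bottom up, all the vertices disjoint from $A$. The upward path from a leaf $x\notin A$ reaches a vertex meeting $A$ at height $\min_{a\in A}u(x,a)\le\delta$. The deleted edges are thus covered by $|Z|-|A|$ paths of length at most $\delta$, and they cost at most $(|Z|-|A|)\delta$.

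Now ghost every non-root vertex with one child. The remaining leaves are the points of $A$, and they meet at their original heights. So we have obtained $T(u|_A)$, with one extra edge on top if the root has been left with a single child. In that case $A$ lies inside one child of the root of $T(u)$. A point of another child is at distance $\diam Z$ from all of $A$, so $\diam Z\le\delta$, and deleting the extra edge costs at most $\delta$.
\end{proof}

In the next statement, $u$ and $v$ are viewed as weights on the edges of the complete graph on $Z$.

\begin{prop}\label{prop:tree}
Let $u$ and $v$ be ultrametrics on the same finite set $Z$, and let $F$ be a minimum spanning tree for the weights $\min\{u,v\}$. Then
\[
d_E\bigl(T(u),T(v)\bigr)\le 3\sum_{e\in F}|u(e)-v(e)|\le 3(|Z|-1)\,\|u-v\|_\infty .
\]
\end{prop}

\begin{proof}
Delete from each of the two dendrograms the vertices that the other lacks. Roots and leaves are common, so both become the tree of common vertices ordered by inclusion, with weights $w_u$ and $w_v$ respectively. Shrink one onto the other. By \eqref{eq:weight}, with $\triangle$ denoting symmetric difference,
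\begin{equation}\label{eq:rf}
d_E\bigl(T(u),T(v)\bigr)\le\sum_{B\subsetneq Z}|w_u(B)-w_v(B)|\le\int_0^\infty|\Pi_t(u)\,\triangle\,\Pi_t(v)|\,dt .
\end{equation}

Fix $t\ge 0$. Let $G_t$ be the graph on $Z$ formed by the edges with $\min\{u(e),v(e)\}\le t$, and let $Q_t$ be its partition into connected components. The graph $F\cap G_t$ has the same components. Indeed, the path in $F$ between the endpoints of an edge $e\in G_t$ lies in $G_t$, since otherwise we could exchange a heavier edge of that path for $e$ and make $F$ lighter.

Start from the graph of the edges with $u(e)\le t$, whose components form $\Pi_t(u)$. Add, one at a time, the edges $e\in F$ with $v(e)\le t<u(e)$. The final graph contains $F\cap G_t$ and is contained in $G_t$, so its components form $Q_t$. Each addition either leaves the partition unchanged or replaces two blocks by their union, which affects three sets. Therefore
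\[
|\Pi_t(u)\,\triangle\, Q_t|\le3\,\bigl|\{e\in F: v(e)\le t<u(e)\}\bigr| ,
\]
and the same holds with $u$ and $v$ exchanged. The sum of these two bounds dominates the integrand in \eqref{eq:rf}. Each $e\in F$ is counted in it on an interval of length $|u(e)-v(e)|$, so integration gives the first inequality. The second holds because $F$ has $|Z|-1$ edges.
\end{proof}

\section{Proof of the continuity result}
\label{app:continuity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varepsilon=d_H(C,C')$, and call $x\in C$ and $y\in C'$ \emph{partners} if $d(x,y)\le\varepsilon$. Every point has a partner. Choose a family of pairs of partners $(a_1,b_1),\ldots,(a_k,b_k)$, with distinct $a_i$ and distinct $b_i$, to which no further pair can be added. Put $A=\{a_1,\ldots,a_k\}$ and $A'=\{b_1,\ldots,b_k\}$, and note that $1\le k\le\min\{n,m\}$.

By maximality, a partner of a point $x\in C\setminus A$ must be some $b_i$. Then $u_C(x,a_i)\le d(x,a_i)\le2\varepsilon$. Thus Proposition \ref{prop:prune} applies to $A\subseteq C$ with $\delta=2\varepsilon$, and symmetrically to $A'\subseteq C'$.

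Given a chain in $C$ from $a_i$ to $a_j$ with $i\neq j$, replace each point by a partner, choosing $b_i$ and $b_j$ at the ends. Each step becomes longer by at most $2\varepsilon$. By symmetry,
\begin{equation}\label{eq:close}
|u_C(a_i,a_j)-u_{C'}(b_i,b_j)|\le2\varepsilon .
\end{equation}
Identifying $a_i$ with $b_i$, we apply Proposition \ref{prop:tree} to $u_C|_A$ and $u_{C'}|_{A'}$. The triangle inequality now gives
\[
d_E(T_C,T_{C'})\le 2\varepsilon\bigl[(n-k+1)+3(k-1)+(m-k+1)\bigr]=2\varepsilon\,(n+m+k-1).
\]
We conclude with $k\le\min\{n,m\}\le(n+m)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gh}]
Isometric embeddings do not change the dendrograms. Apply Theorem \ref{thm:main} to each pair of embeddings into a common space and take the infimum.
\end{proof}

\section{Additional remarks}
\label{app:remarks}

Neither remark is used above. They connect the proof with the formulations in \cite{cavinato,pegoraro,secchi}.

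\paragraph{Position of the root.}
As in \cite{cavinato}, our root is the last merging point. In \cite{pegoraro,secchi}, each tree has a further edge leading up to a common, sufficiently large height $K$. The same bounds hold under this convention. In Proposition \ref{prop:prune}, the old root can now be ghosted, so the last deletion is unnecessary. In Proposition \ref{prop:tree}, shrinking the new edge costs $|\diam_u Z-\diam_v Z|$. This is exactly the contribution of the block $Z$, which the integral in \eqref{eq:rf} already includes.

\paragraph{The auxiliary complex.}
Proposition 1 of \cite{cavinato} provides two functions $f,g$ on a simplicial complex, with merge trees $T_C$ and $T_{C'}$ and with $\|f-g\|_\infty\le2d_H(C,C')$. To recover it, take the complete graph on the set of all pairs of partners, and let $f=g=0$ on the vertices. On the edge between $(x,y)$ and $(x',y')$, let $f=d(x,x')$ and $g=d(y,y')$. The triangle inequality gives $\|f-g\|_\infty\le2d_H(C,C')$. For $t\ge0$, the components of $\{f\le t\}$ are the preimages of the blocks of $\Pi_t(u_C)$ under the surjection $(x,y)\mapsto x$. Hence the merge tree of $f$ is $T_C$, and likewise that of $g$ is $T_{C'}$.

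\begin{thebibliography}{9}

\bibitem{cavinato}
L.~Cavinato, M.~Pegoraro, A.~Ragni, M.~Sollini, P.~A. Erba and F.~Ieva,
Imaging-based representation and stratification of intra-tumor heterogeneity via tree-edit distance,
\emph{Scientific Reports} 12 (2022); arXiv:2208.04829.

\bibitem{pegoraro}
M.~Pegoraro,
A finitely stable edit distance for merge trees,
arXiv:2111.02738.

\bibitem{carlsson}
G.~Carlsson and F.~M\'emoli,
Characterization, stability and convergence of hierarchical clustering methods,
\emph{Journal of Machine Learning Research} 11 (2010), 1425--1470.

\bibitem{secchi}
M.~Pegoraro and P.~Secchi,
Functional data representation with merge trees,
arXiv:2108.13147.

\bibitem{wetzels}
F.~Wetzels and C.~Garth,
Categorizing merge tree edit distances by stability using minimal vertex perturbation,
arXiv:2508.02352.

\bibitem{mazumder}
A.~Mazumder, A.~Roy and P.~Rathore,
On Hamming--Lipschitz type stability of the subdominant (minmax) ultrametric: theory and simple proofs,
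arXiv:2608.04014.

\bibitem{robinson}
D.~F. Robinson and L.~R. Foulds,
Comparison of weighted labelled trees,
in \emph{Combinatorial Mathematics VI}, Lecture Notes in Mathematics 748, Springer (1979), 119--126.

\bibitem{gower}
J.~C. Gower and G.~J.~S. Ross,
Minimum spanning trees and single linkage cluster analysis,
\emph{Applied Statistics} 18 (1969), 54--64.

\end{thebibliography}

\end{document}
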